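\documentclass[letterpaper, 10pt, journal, twocolumn, final]{IEEEtran}

\usepackage{amsthm,amsfonts,amssymb,amsmath}
\usepackage[noadjust]{cite}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\subj}{\textnormal{subj. to}}
\newcommand{\nbrs}{\mathcal{N}}
\newcommand{\EE}{\mathcal{E}}

\begin{document}

\title{\huge Distributed Primal Decomposition with Learned Costs:\\
A Short Convergence Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of convergence for the algorithm of Camisa,
Benevento and Notarstefano, in which networked agents solve a convex,
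constraint-coupled problem using only estimates of their costs. The proof
combines the inequality that defines a Lagrange multiplier with a norm
induced by the graph Laplacian. It is self-contained and needs no tie-break
rule. The original theorem makes three claims. Two of them, convergence of
the cost and optimality of all limit points of the decision variables, are
proved in full and under weaker assumptions. The remaining one, convergence
of the resource allocations to a single point, is false as stated, as we
show with two agents. We prove instead that the allocations always approach
the optimal set, and that they converge to a point if the optimal
allocation is unique or if a summability condition holds. No weaker
condition on the size of the estimation errors is sufficient.
\end{abstract}

\begin{IEEEkeywords}
Distributed Optimization, Primal Decomposition, Inexact Oracles
\end{IEEEkeywords}

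\section{Introduction}

Many network control tasks require a group of agents, each with its own
decision variable and cost, to share a limited resource. Primal
decomposition~\cite{silverman} treats these constraint-coupled problems by
assigning a share of the resource to each agent and adjusting the shares
iteratively. Over a network, neighbors can trade resource in proportion to
the difference of their marginal costs. This rule is studied
in~\cite{xiao} for smooth costs and, after a relaxation of the local
problems, in~\cite{notarnicola,camisa2020} for general convex programs.

We are concerned with the algorithm DPD-Learn of Camisa, Benevento and
Notarstefano~\cite{source}, where the costs are replaced by uniformly
convergent estimates. Its main guarantee, \cite[Theorem~V.4]{source},
asserts that \emph{(i)} the allocations converge to an optimal allocation,
\emph{(ii)} the cost converges to the optimal cost, and \emph{(iii)} all
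limit points of the decision variables are optimal. The only analysis of
this algorithm that we know of is the original one. It studies the shape of
the primal functions, the convergence of the dual functions, and the
convergence of subderivatives selected by a tie-break rule. It then builds
piecewise linear minorants to obtain $\epsilon$-subgradients, passes to
edge variables, and appeals to the theory of $\epsilon$-subgradient
methods.

Our contribution is twofold. First, we replace this chain with two short
lemmas and a scalar recursion, all proved from the definitions. This gives
\emph{(ii)} and \emph{(iii)} in full, without the tie-break rule and
without square-summable step-sizes. Second, we show that \emph{(i)} cannot
be proved as stated, because it is false. We prove that the distance of the
allocations from the optimal set always vanishes. With the step-sizes
of~\cite{source}, claim \emph{(i)} holds as stated if the optimal
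allocation is unique, or if the estimation errors weighted by the
step-sizes are summable. It can fail for every error bound that violates
the latter condition.

The tools are classical. Exactness of a penalty is obtained from a Slater
point as in Zangwill~\cite{zangwill}. The Laplacian norm is the node-based
counterpart of the edge variables of~\cite{camisa2020}, and reflects the
scaled-gradient viewpoint of~\cite{xiao}. Treating separately the iterates
near to and far from a compact optimal set is the standard argument for the
subgradient method~\cite[Chapter~2]{shor}. That method was extended to
sequences of approximating objectives in~\cite{ermoliev73,ermoliev82} and
to $\epsilon$-subgradients in, e.g.,~\cite{nurminski,larsson,kiwiel}.
Convergence under summable errors is the usual quasi-Fej\'er argument,
see~\cite{correa}. What we add is the observation that the multiplier
inequality feeds these arguments directly, together with the correction of
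claim \emph{(i)}.

Sections~\ref{sec:problem} and~\ref{sec:algorithm} recall the problem and
the algorithm. Section~\ref{sec:preliminary} contains the two lemmas and
Section~\ref{sec:convergence} the theorem. The counterexample is given in
Section~\ref{sec:example}.

\section{Problem Statement}
\label{sec:problem}

This section fixes the notation and the assumptions, which are taken
from~\cite{source}.

\subsection{Constraint-coupled Problem and Network}

A group of $N$ agents seeks a solution of
\begin{align}
\begin{split}
  \min_{x} \:\: & f(x) \triangleq \textstyle\sum_{i=1}^N f_i(x_i)
  \\
  \subj \:\: & g(x) \triangleq \textstyle\sum_{i=1}^N g_i(x_i) \le b,
  \\
  & x \in X \triangleq X_1 \times \dots \times X_N,
\end{split}
\label{eq:problem}
\end{align}
with $X_i \subset \real^{n_i}$, $f_i, g_i : \real^{n_i} \to \real$ and
$b \in \real$.

\begin{assumption}[Convexity and compactness]
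\label{ass:convex}
The functions $f_i$ and $g_i$ are convex. The sets $X_i$ are non-empty,
compact and convex.
\end{assumption}

\begin{assumption}[Slater point]
\label{ass:slater}
Some $\bar{x} \in X$ has slack $\sigma \triangleq b - g(\bar{x}) > 0$.
\end{assumption}

Real-valued convex functions on $\real^{n_i}$ are continuous,
so~\eqref{eq:problem} has an optimal solution $x^\star$. We set
\begin{align*}
  f^\star \triangleq f(x^\star),
  \qquad
  M_0 \triangleq \big(f(\bar{x}) - f^\star\big)/\sigma \ge 0.
\end{align*}

The agents communicate over a fixed, connected, undirected graph. We write
$\EE$ for its set of edges, $\nbrs_i$ for the neighbors of agent $i$, and
$L$ for its Laplacian, so that
$(L\mu)_i = \sum_{j \in \nbrs_i} (\mu_i - \mu_j)$. The vector of $N$ ones
is denoted by $\one$.

\subsection{Estimates of the Cost Functions}

Agent $i$ has no access to $f_i$. At iteration $t$, an oracle supplies it
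with an estimate $f_i^t$. The errors are
\begin{align*}
  \delta_i^t \triangleq \sup_{x_i \in X_i} |f_i^t(x_i) - f_i(x_i)|,
  \qquad
  \delta^t \triangleq \sum_{i=1}^N \delta_i^t.
\end{align*}

\begin{assumption}[Oracles]
\label{ass:oracle}
$\delta^t \to 0$ as $t \to \infty$.
\end{assumption}

After discarding finitely many iterations, we may suppose that every
$\delta^t$ is finite.

\section{The DPD-Learn Algorithm}
\label{sec:algorithm}

Algorithm~\ref{alg:dpd} is the method of~\cite{source}, written for agent
$i$.\footnote{The constraint $\rho_i \ge 0$ is missing from the display of
the algorithm in~\cite{source}. It is part of the subproblem analyzed
there, see \cite[eq.~(9)]{source}.}
The scalar $y_i^t$ is the share of resource held by the agent, $\rho_i$ is
a violation of that share, $M > 0$ is the price of violation, and
$\alpha^t$ is the step-size.

\begin{algorithm}[htbp]
\caption{DPD-Learn~\cite{source}}
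\label{alg:dpd}
\begin{algorithmic}[0]
\Statex \textbf{Start} from allocations with $\sum_{i=1}^N y_i^0 = b$
\Statex \textbf{For} $t = 0, 1, 2, \ldots$
\Statex \quad \textbf{Receive} $f_i^t$ from the oracle
\Statex \quad \textbf{Find} a primal-dual pair
$((x_i^t, \rho_i^t), \mu_i^t)$ of
\begin{align}
\begin{split}
  \min_{x_i \in X_i, \: \rho_i \ge 0} \:\: & f_i^t(x_i) + M\rho_i
  \\
  \subj \:\: & g_i(x_i) \le y_i^t + \rho_i
\end{split}
\label{eq:local}
\end{align}
\Statex \quad \textbf{Exchange} multipliers with the neighbors and set
\begin{align}
  y_i^{t+1} = y_i^t + \alpha^t \sum_{j \in \nbrs_i} (\mu_i^t - \mu_j^t)
\label{eq:update}
\end{align}
\end{algorithmic}
\end{algorithm}

A primal-dual pair consists of a minimizer $(x_i^t, \rho_i^t)$
of~\eqref{eq:local} and a Lagrange multiplier. By definition, the latter is
a number $\mu_i^t \ge 0$ such that, for all $x_i \in X_i$ and
$\rho_i \ge 0$,
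\begin{align}
\begin{split}
  f_i^t(x_i^t) + M\rho_i^t \le {} & f_i^t(x_i) + M\rho_i
  \\
  & + \mu_i^t \big( g_i(x_i) - \rho_i - y_i^t \big).
\end{split}
\label{eq:multiplier}
\end{align}
As in~\cite{source}, the algorithm presupposes that such pairs exist, which
is the case for real-valued convex estimates. If there are several, any one
may be used. Appendix~\ref{app:gap} covers nonconvex estimates for
which~\eqref{eq:local} has a duality gap.

\section{Algorithm Analysis: Two Preliminary Lemmas}
\label{sec:preliminary}

The first lemma of this section concerns the problem alone. The second
describes one iteration of the algorithm.

\subsection{Optimal Allocations}

The set $Y^\star$ of optimal allocations is the solution set of the master
problem
\begin{align*}
  \min_{y \in \real^N} \: \sum_{i=1}^N p_i(y_i)
  \qquad \subj \:\: \one^\top y = b,
\end{align*}
where $p_i(y_i)$ is the optimal cost of~\eqref{eq:local} with $f_i, y_i$ in
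place of $f_i^t, y_i^t$. It is convenient to keep all the variables
together. Let $W$ be the set of triples
$w = (x, \rho, y) \in X \times \real^N \times \real^N$ with
\begin{align*}
  \rho \ge 0, \quad \one^\top y = b, \quad
  g_i(x_i) \le y_i + \rho_i \:\: \text{for all } i,
\end{align*}
and define on $W$ the optimality gap
\begin{align*}
  \Delta(w) \triangleq f(x) + M \one^\top \rho - f^\star.
\end{align*}

\begin{lemma}
\label{lem:gap}
Under Assumptions~\ref{ass:convex} and~\ref{ass:slater}, if $M > M_0$ then
\begin{enumerate}
\item[(a)] $\Delta(w) \ge (M - M_0) \one^\top \rho \ge 0$ for all
$w \in W$;
\item[(b)] $\{ w \in W : \Delta(w) \le c \}$ is compact for all
$c \in \real$;
\item[(c)] $Y^\star$ consists of the $y$-components of the zeros of
$\Delta$, and is non-empty and compact.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{(a)} Let $r = \one^\top \rho$. Since $g(x) \le b + r$ and
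$g(\bar{x}) = b - \sigma$, the point $(\sigma x + r\bar{x})/(\sigma + r)$
is feasible for~\eqref{eq:problem} by convexity. Hence
$(\sigma + r) f^\star \le \sigma f(x) + r f(\bar{x})$, that is,
$f(x) - f^\star \ge -M_0 r$.

\emph{(b)} The set is closed. On it, $x$ is bounded, and so is $\rho$ by
\emph{(a)}. The numbers $y_i \ge g_i(x_i) - \rho_i$ are then bounded below,
and also above because their sum is $b$.

\emph{(c)} The minimum of $\Delta$ is $0$, by \emph{(a)} and the choice
$x = x^\star$, $\rho = 0$, $y_i = g_i(x_i^\star) + (b - g(x^\star))/N$. For
fixed $y$, the minimum over $(x, \rho)$ is attained by \emph{(b)} and
equals $\sum_i p_i(y_i) - f^\star$. This identifies $Y^\star$, and
compactness follows from \emph{(b)} with $c = 0$.
\end{proof}

\subsection{One Iteration in the Laplacian Norm}

Since the graph is connected, $L$ has range
$\one^\perp = \{ v : \one^\top v = 0 \}$ and is positive definite on this
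subspace. With $L^\dagger$ the pseudoinverse of $L$, we equip $\one^\perp$
with the inner product $\langle u, v \rangle \triangleq u^\top L^\dagger v$
and denote the associated norm by $\|\cdot\|$. This choice gives
\begin{align}
  \langle L\mu, v \rangle = \mu^\top v
  \qquad \text{for all } \mu \in \real^N, \: v \in \one^\perp.
\label{eq:metric}
\end{align}

The update~\eqref{eq:update} reads $y^{t+1} = y^t + \alpha^t L \mu^t$. It
preserves $\one^\top y^t = b$, so $(x^t, \rho^t, y^t) \in W$ for all $t$.
Let
\begin{gather*}
  \Delta^t \triangleq \Delta(x^t, \rho^t, y^t),
  \\
  C \triangleq M \sqrt{|\EE|},
  \qquad
  e^t \triangleq 4\delta^t + C^2 \alpha^t.
\end{gather*}

\begin{lemma}
\label{lem:step}
Under the hypotheses of Lemma~\ref{lem:gap}, for $\alpha^t \ge 0$ and every
$z \in Y^\star$,
\begin{align}
  \Delta^t &\le 2\delta^t + C \|y^t - z\|,
  \label{eq:gap_bound}
  \\
  \|y^{t+1} - z\|^2 &\le \|y^t - z\|^2 - \alpha^t (2\Delta^t - e^t).
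  \label{eq:step}
\end{align}
\end{lemma}

\begin{proof}
Letting $\rho_i \to \infty$ in~\eqref{eq:multiplier} shows that
$\mu_i^t \in [0, M]$. Thus, by~\eqref{eq:metric},
\begin{align*}
  \|L\mu^t\|^2 = (\mu^t)^\top L \mu^t
  = \sum_{\{i,j\} \in \EE} (\mu_i^t - \mu_j^t)^2 \le C^2.
\end{align*}
By Lemma~\ref{lem:gap}\emph{(c)}, some $(x, \rho, z) \in W$ has
$f(x) + M\one^\top \rho = f^\star$. Insert its components $(x_i, \rho_i)$
in~\eqref{eq:multiplier}, use $g_i(x_i) - \rho_i \le z_i$, and sum over
$i$. Replacing the estimates by the true costs changes each side by at most
$\delta^t$, so
\begin{align*}
  \Delta^t - 2\delta^t
  \le (\mu^t)^\top (z - y^t)
  = \langle L\mu^t, z - y^t \rangle.
\end{align*}
This gives~\eqref{eq:gap_bound} by the Cauchy--Schwarz inequality,
and~\eqref{eq:step} by expanding
$\|(y^t - z) + \alpha^t L\mu^t\|^2$.
\end{proof}

\section{Algorithm Analysis: Convergence Theorem}
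\label{sec:convergence}

In~\cite{source} the step-sizes are non-negative, non-summable and
square-summable. The following weaker requirement is enough.

\begin{assumption}[Step-size]
\label{ass:step}
$\alpha^t \ge 0$, $\alpha^t \to 0$ and $\sum_t \alpha^t = \infty$.
\end{assumption}

\begin{theorem}
\label{thm:main}
Suppose that Assumptions~\ref{ass:convex}--\ref{ass:oracle}
and~\ref{ass:step} hold and that $M > M_0$. Then, in every run of
Algorithm~\ref{alg:dpd},
\begin{enumerate}
\item[(i)] the distance from $y^t$ to $Y^\star$ tends to zero, and $y^t$
converges to a point of $Y^\star$ if $Y^\star$ is a singleton or if
\begin{align}
  \textstyle
  \sum_t (\alpha^t)^2 < \infty
  \quad \text{and} \quad
  \sum_t \alpha^t \delta^t < \infty;
\label{eq:summable}
\end{align}
\item[(ii)]
$\sum_{i=1}^N \big( f_i^t(x_i^t) + M\rho_i^t \big) \to f^\star$;
\item[(iii)] all limit points of $\{x^t\}$ solve
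problem~\eqref{eq:problem}.
\end{enumerate}
\end{theorem}

\begin{proof}
For $\one^\top y = b$, let $V(y) = \min_{z \in Y^\star} \|y - z\|^2$, and
write $V^t = V(y^t)$. We first show that $V^t \to 0$.

Fix $\varepsilon > 0$. By Lemma~\ref{lem:gap}, the set
$\{ w \in W : \Delta(w) \le 1, \: V(y) \ge \varepsilon \}$ is compact and
$\Delta$ is positive on it. Hence there is $\eta \in (0, 1]$ such that
$\Delta^t \ge \eta$ whenever $V^t \ge \varepsilon$. Choose $T$ such that
$e^t \le \eta$ and $\alpha^t e^t \le \varepsilon$ for all $t \ge T$. For
these $t$, inequality~\eqref{eq:step} with $z$ nearest to $y^t$ and the
bound $\Delta^t \ge 0$ give
\begin{align*}
  V^t \ge \varepsilon
  &\quad \Longrightarrow \quad V^{t+1} \le V^t - \eta \alpha^t,
  \\
  V^t < \varepsilon
  &\quad \Longrightarrow \quad V^{t+1} < 2\varepsilon.
\end{align*}
Since $\sum_t \alpha^t = \infty$ and $V^t \ge 0$, the second case occurs at
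some $t \ge T$. From then on, the two implications keep
$V^t < 2\varepsilon$. Therefore $V^t \to 0$, which proves \emph{(i)} apart
from the case~\eqref{eq:summable}.

By~\eqref{eq:gap_bound},
$0 \le \Delta^t \le 2\delta^t + C\sqrt{V^t} \to 0$. The sum in \emph{(ii)}
differs from $f^\star + \Delta^t$ by at most $\delta^t$, so \emph{(ii)}
holds.

Lemma~\ref{lem:gap}\emph{(a)} now gives $\rho^t \to 0$, and hence
$f(x^t) \to f^\star$. Since $x^t \in X$ and
$g(x^t) \le b + \one^\top \rho^t$, claim \emph{(iii)} follows by
continuity.

Finally, assume~\eqref{eq:summable}, so that
$\sum_t \alpha^t e^t < \infty$. As $Y^\star$ is compact and $V^t \to 0$, a
subsequence of $\{y^t\}$ converges to some $z \in Y^\star$.
Summing~\eqref{eq:step} yields
\begin{align*}
  \sup_{t \ge s} \|y^t - z\|^2
  \le \|y^s - z\|^2 + \sum_{t \ge s} \alpha^t e^t.
\end{align*}
The right-hand side vanishes as $s \to \infty$ along the subsequence, so
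$y^t \to z$.
\end{proof}

\begin{remark}
The value of $M_0$ matters only in the bound $f(x) - f^\star \ge -M_0 r$ of
Lemma~\ref{lem:gap}. Any Lagrange multiplier $\mu^\star$
of~\eqref{eq:problem} satisfies that bound by definition. The theorem
therefore also holds for $M > \mu^\star$, the threshold used
in~\cite{camisa2020} for known costs.
\end{remark}

\section{A Two-agent Counterexample}
\label{sec:example}

In \cite[Theorem~V.4(i)]{source}, convergence of $y^t$ to a point is
claimed with neither uniqueness nor $\sum_t \alpha^t \delta^t < \infty$,
provided each agent selects its smallest multiplier. The argument there
infers convergence of $\epsilon$-subgradient iterates from errors that
merely vanish. However, vanishing errors can push the iterates back and
forth along $Y^\star$ forever.

For $c \in [0, 1]$, consider the convex function
\begin{align*}
  h_c(s) \triangleq \max\{ c - s, \: c(1 - s), \: 0 \},
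  \qquad s \in \real.
\end{align*}
It equals $c - s$ for $s \le 0$, $c(1 - s)$ on $[0, 1]$, and $0$ for
$s \ge 1$. In particular, $0 \le h_c - h_0 \le c$ on $\real$. Take two
agents joined by an edge, with
\begin{align}
\begin{gathered}
  X_i = [0, 1], \qquad f_i = h_0, \qquad g_i(x_i) = x_i,
  \\
  b = 1, \qquad y^0 = (\tfrac12, \tfrac12).
\end{gathered}
\label{eq:instance}
\end{align}
Assumptions~\ref{ass:convex} and~\ref{ass:slater} hold, and
$Y^\star = \{ (s, 1 - s) : 0 \le s \le 1 \}$.

\begin{proposition}
\label{prop:example}
Let $\{\alpha^t\}$ satisfy Assumption~\ref{ass:step}, and let
$\gamma^t \ge 0$ satisfy $\gamma^t \to 0$ and
$\sum_t \alpha^t \gamma^t = \infty$. For the instance~\eqref{eq:instance}
there are convex estimates with
$\sum_i \sup_{\real} |f_i^t - f_i| \le \gamma^t$ such that, for every
$M \ge 1$, all the multipliers in Algorithm~\ref{alg:dpd} are unique and
$\{y^t\}$ does not converge.
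\end{proposition}

\begin{proof}
Suppose that $f_i^t = h_c$ and $0 < y_i^t < 1$. Since $M \ge c$,
problem~\eqref{eq:local} has optimal cost $c(1 - y_i^t)$, attained at
$(y_i^t, 0)$. Condition~\eqref{eq:multiplier} becomes
\begin{align*}
  (\mu_i^t - c)(x_i - y_i^t) + (M - \mu_i^t)\rho_i \ge 0
\end{align*}
for all $x_i \in [0, 1]$ and $\rho_i \ge 0$. This holds if and only if
$\mu_i^t = c$.

Let $c^t = \kappa \gamma^t$, with $\kappa \in (0, 1]$ so small that
$c^t \le 1$ and $\alpha^t c^t \le 1/4$ for all $t$. The oracles alternate
between two phases, starting with the first.
\begin{enumerate}
\item While $y_1^t < 2/3$, they return $(f_1^t, f_2^t) = (h_{c^t}, h_0)$,
so that $y_1^{t+1} = y_1^t + \alpha^t c^t$.
\item While $y_1^t > 1/3$, they return $(f_1^t, f_2^t) = (h_0, h_{c^t})$,
so that $y_1^{t+1} = y_1^t - \alpha^t c^t$.
\end{enumerate}
By induction, $y_1^t$ and $y_2^t = 1 - y_1^t$ remain in $[1/12, 11/12]$,
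which justifies these updates. Every phase ends, because
$\sum_t \alpha^t c^t = \infty$. Hence $y_1^t \ge 2/3$ and $y_1^t \le 1/3$
both occur infinitely often. The switching times depend only on the numbers
$\alpha^t c^t$, so the estimates can be fixed in advance and do not depend
on $M$.
\end{proof}

A suitable $\{\gamma^t\}$ exists for every admissible step-size sequence.
Indeed, with $A^t = 1 + \sum_{s < t} \alpha^s$ and $\gamma^t = 1/A^t$, we
have $\gamma^t \to 0$ and
$\alpha^t \gamma^t \ge \log A^{t+1} - \log A^t$. With square-summable
step-sizes, the example then meets every hypothesis of
\cite[Theorem~V.4]{source}, tie-break rule included, and contradicts its
claim \emph{(i)}. For such step-sizes, Theorem~\ref{thm:main} and
Proposition~\ref{prop:example} give an exact criterion: a vanishing error
bound $\delta^t \le \gamma^t$ guarantees convergence of $\{y^t\}$ for all
problems and oracles if and only if $\sum_t \alpha^t \gamma^t < \infty$.

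\begin{remark}
Our proof never compares $\mu_i^t$ with a multiplier of the true cost. The
convergence of multipliers asserted in \cite[Lemma~IV.6]{source} can in
fact fail. Take $X_i = [-1, 1]$, $g_i(s) = s$, $y_i = 0$ and $M \ge 1$. For
the cost $\max\{c - s, 0\}$, the smallest multiplier is $1$ for every
$c > 0$, but it is $0$ for $c = 0$.
\end{remark}

\section{Conclusions}

In the Laplacian norm, the definition of a Lagrange multiplier directly
yields a recursion for the distance of the DPD-Learn allocations from the
optimal set. Convergence of the cost and optimality of the limit points
follow by compactness, for any choice of multipliers. Convergence of the
allocations to a single point needs an additional hypothesis, and we have
determined exactly which bounds on the estimation errors provide it.

\appendix
\subsection{Estimates with a Duality Gap}
\label{app:gap}

If $f_i^t$ is not convex, a multiplier satisfying~\eqref{eq:multiplier} may
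not exist. Theorem~\ref{thm:main} remains true if a primal-dual pair is
understood as a minimizer of~\eqref{eq:local} together with a maximizer
$\mu_i^t \ge 0$ of the dual function $q_i^t$. Here $q_i^t(\mu)$ is the
infimum over $x_i \in X_i$ and $\rho_i \ge 0$ of the right-hand side
of~\eqref{eq:multiplier}, with $\mu$ in place of $\mu_i^t$.

To see this, let $q_i$ be the same function with $f_i$ in place of $f_i^t$,
so that $q_i \le q_i^t + \delta_i^t$. A convex program with finite optimal
cost and a strictly feasible point has no duality gap
\cite[Section~5.3]{bertsekas}. This applies to the local problem with the
true cost, which is strictly feasible for large $\rho_i$. Therefore
\begin{align*}
  f_i^t(x_i^t) + M\rho_i^t
  &\le p_i(y_i^t) + \delta_i^t
  = \sup_{\mu \ge 0} q_i(\mu) + \delta_i^t
  \\
  &\le q_i^t(\mu_i^t) + 2\delta_i^t.
\end{align*}
Thus~\eqref{eq:multiplier} holds with $2\delta_i^t$ added to its right-hand
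side. Lemma~\ref{lem:step} follows with $\delta^t$ replaced by $2\delta^t$,
and the proof of Theorem~\ref{thm:main} goes through with the same
replacement.

\end{document}
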